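\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\d{\,\mathrm{d}}
\def\Tc{\mathcal{T}}
\def\eps{\varepsilon}
\def\<{\langle} \def\>{\rangle}
\DeclareMathOperator\diam{diam}

\title[Spurious minima of L1 transport for cone valued measures]{Spurious minima of L1 optimal transport for cone valued measures and application to the choice of the lift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Signed signals can be compared by $L^1$ optimal transport after being lifted to a cone of a Euclidean space, for instance through Pauli's lift $v\mapsto(v,|v|)$. The aim is a misfit which grows with the time shift between two copies of a signal. In this paper we ask whether it does. For a single trace, the lift $(v,\gamma|v|)$ gives a monotone misfit for all signals if and only if $\gamma\ge1/\sqrt3$. When several traces are transported together, on the contrary, every continuous lift which vanishes at zero and whose image is not contained in a ray produces spurious local minima. This includes all the injective ones. We then show that the weight $\gamma$ needed to restore monotonicity is proportional to the form factor $F$ of the signal, the ratio between its quadratic and absolute means. There is no spurious minimum if $F\le\frac23(\gamma-1)$, whereas there can be arbitrarily many with $F<2\sqrt{1+\gamma^2}+1$. For Pauli's lift and $F^2<5/3$ we obtain a basin of attraction which is independent of the frequency.
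\end{abstract}

\maketitle

\section{Introduction}

In Full Waveform Inversion (FWI), an error in the velocity model mainly delays or advances the recorded waves. A misfit function is therefore first tested on a signal and a shifted copy of it. If it has a local minimum at a non-zero shift, a descent method may stop there, which is known as \emph{cycle skipping} \cite{review}. Optimal transport between positive scalar measures is immune to this, since the cost of a translation is proportional to its length. We study here how much of this property is left for measures which are positive in the sense of a cone.

\subsection{Optimal transport of lifted signals}

Let $V$ be a finite dimensional Euclidean space and $\mu,\nu$ two $V$-valued measures on $\R^d$, with compact supports and equal total mass. Their $L^1$ transport cost is
\begin{equation}\label{eq:W}
W_1^V(\mu,\nu)=\max_\phi\left\{\int\<\phi,\nu-\mu\>,\ |\nabla\phi|\le1\right\}
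=\min_\sigma\left\{\int|\sigma|,\ \operatorname{div}\sigma=\mu-\nu\right\},
\end{equation}
where matrices carry the Frobenius norm, see \cite{ciosmak} and \cite[Theorem 3.2]{TMM}. Todeschi, M\'etivier and Mirebeau \cite{TMM} introduced two unbalanced versions of \eqref{eq:W}, denoted $\Tc^\lambda_{1,1}$ and $\Tc^\lambda_{1,2}$, and applied them to seismic data lifted to a self-dual cone. Their lift is based on Pauli matrices. Up to an isometry and a constant factor, it is the member $\gamma=1$ of the family
\begin{equation}\label{eq:lift}
L_\gamma:\R^k\to\R^k\times\R,\qquad L_\gamma(v)=(v,\gamma|v|),\qquad\gamma>0.
\end{equation}
These maps are injective, so that the lifted data determine the signal.

\subsection{Sensitivity to shifts}

For probability densities, the squared quadratic Wasserstein distance is convex with respect to translations and dilations \cite{EFY,EY}. The effect of scalar normalizations of signed data on this property is analyzed in \cite{EY}. The Kantorovich--Rubinstein norm \cite{KR} needs no normalization and can handle a whole \emph{gather}, that is the collection of the \emph{traces} recorded by all the receivers. However, it may saturate for large shifts \cite[Example 3.7]{TMM}.

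The lift of \cite{TMM} is designed to remove this defect while still treating the gather as a whole. It is supported there by the exact solution for two delta measures, and by a numerical test in which the misfit increases with the shift for large $\lambda$ \cite[Example 3.6 and Section 5.3]{TMM}. This test involves one trace, $d=1$, whereas the inversions are run on gathers, $d=2$. We are not aware of any earlier work asking whether monotonicity survives the passage from the first setting to the second.

\subsection{Contribution and structure of the paper}

We show that it does not, whatever the cone, and we identify the feature of the signal which is responsible.

The notation is fixed in Section \ref{sec:not}. Section \ref{sec:mono} deals with monotonicity for all signals. For $d=1$ it holds exactly when $\gamma\ge1/\sqrt3$ (Theorem \ref{thm:1d}), which accounts for the test of \cite{TMM}. For $d\ge2$ it fails for every $\gamma$, already for smooth signals whose traces have zero mean (Theorem \ref{thm:wells}). No other injective pointwise lift does better (Theorem \ref{thm:nolift}). The counterexample uses the fact that non-parallel fluxes are cheaper when they travel together. This effect is well known in multi-material transport \cite{MMST}; what we add is its consequence for translations.

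In Section \ref{sec:calib} we prove that cycle skipping requires a signal which is concentrated in time. The critical form factor lies between $\frac23(\gamma-1)$ and $2\sqrt{1+\gamma^2}+1$ (Theorem \ref{thm:threshold}), and is thus determined up to a factor three for large $\gamma$. The lower bound involves neither the frequency content of the data nor the position of the receivers. A second estimate covers Pauli's lift itself (Theorem \ref{thm:pauli}). We finally transfer these results to the unbalanced misfits, and show that the difficulty can be removed by changing the norm rather than the lift.

\section{Notations}\label{sec:not}

A point of $\R^d$ is written $(\tau,y)$, with $\tau\in\R$ the time and $y\in\R^{d-1}$ the position of the receiver. A Lipschitz map $\phi:\R^d\to V$ is an \emph{admissible} potential if $|\nabla\phi|\le1$ almost everywhere. Admissible potentials are $1$-Lipschitz and form a closed set for local uniform convergence. If $\phi$ is admissible and $\Phi:\R^d\to\R^d$ is $1$-Lipschitz, then $\phi\circ\Phi$ is admissible, by mollification and the chain rule. Taking for $\Phi$ a projection, one sees that \eqref{eq:W} has the same value on $\R^d$ as on any convex body containing the supports, which is the setting of \cite{TMM}. Likewise, $V$ can be replaced by any subspace in which the measures take their values.

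We denote by $\mu_t$ the translate of a measure or a function $\mu$ by $t$ in the time direction, and we study
\[
E_\mu(t)\coloneqq W_1^V(\mu,\mu_t),\qquad t\ge0.
\]
This function is Lipschitz with constant $\int|\mu|$. A \emph{well} of $E_\mu$ is an interval $[t_-,t_+]\subset(0,\infty)$ containing a point where $E_\mu$ is strictly smaller than at both ends. Each well contains a spurious local minimum. If $\mu^n\to\mu$ weakly-*, with supports in a fixed compact set, then $E_{\mu^n}\to E_\mu$ pointwise, by the Arzel\`a--Ascoli theorem. A well of $E_\mu$ is therefore a well of $E_{\mu^n}$ for large $n$.

The receivers are described by a non-negative Radon measure $\rho$ on $\R^{d-1}$, typically the Lebesgue measure or a finite sum of deltas. Functions on $\R^d$ are integrated with respect to $\mathrm{d}\tau\d\rho(y)$ and identified with the corresponding measures. If $\mu$ is an integrable function with compact support and $t>0$, Fubini's theorem gives
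\begin{equation}\label{eq:window}
\int\<\phi,\mu_t-\mu\>=t\int\<\partial_\tau\phi,\bar\mu\>,\qquad\text{where }\ \bar\mu(\tau,y)\coloneqq\frac1t\int_{\tau-t}^\tau\mu(s,y)\d s.
\end{equation}
The bar will always denote this moving average. For a measure carried by the time axis, the same computation yields
\begin{equation}\label{eq:1d}
E_\mu(t)=\int_\R\big|\mu\big((\tau-t,\tau]\big)\big|\d\tau.
\end{equation}

A \emph{signal} of duration $T$ is a non-zero, square integrable function $v:\R^d\to\R^k$ with compact support in $[0,T]\times\R^{d-1}$. Its amplitude, mass and \emph{form factor} are
\[
r\coloneqq|v|,\qquad m\coloneqq\int r,\qquad
F\coloneqq\frac1m\int_{\R^{d-1}}\Big(T\int_0^Tr(\tau,y)^2\d\tau\Big)^{1/2}\d\rho(y)\ \ge1.
\]
For one trace, $F$ is the root mean square of $v$ divided by its mean modulus. For a gather, it is the average of these ratios weighted by the masses of the traces. We set $\Lambda\coloneqq\sqrt{1+\gamma^2}$ and write $E$ for $E_\mu$ when $\mu=L_\gamma(v)$. The potential $(0,\tau)$ and the Lipschitz bound give
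\begin{equation}\label{eq:linear}
\gamma mt\le E(t)\le\Lambda mt.
\end{equation}

\section{Monotonicity with respect to time shifts}\label{sec:mono}

By \eqref{eq:linear} the lifted misfit does not saturate, but this says nothing about the sign of its derivative. We first express the derivative through the potential, by the usual envelope argument.

\begin{proposition}\label{prop:slope}
Let $\mu$ be integrable with compact support, $t>0$, and let $\phi$ be an optimal potential for $E_\mu(t)$. Then
\[
S(t,\phi)\coloneqq\int\<\partial_\tau\phi,\mu_t\>=\int\<\partial_\tau\phi,\mu\>,
\]
and $E_\mu'(t)=S(t,\phi)$ if $E_\mu$ is differentiable at $t$.
\end{proposition}
\begin{proof}
The function $h(s)=\int\<\phi,\mu_s\>$ is of class $C^1$, with $h'(s)=\int\<\partial_\tau\phi,\mu_s\>$, because translations are continuous in $L^1$. By translation invariance, $h(s_2)-h(s_1)\le E_\mu(s_2-s_1)$ for $s_1<s_2$, with equality at $(s_1,s_2)=(0,t)$. Differentiating at $s=0$ along $(s,t+s)$ and along $(0,t+s)$ gives the two claims.
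\end{proof}

\subsection{A single trace}

In dimension one the smallest possible slope can be computed exactly.

\begin{theorem}\label{thm:1d}
Let $d=1$. For every $\mu\in L^1(\R;V)$ with compact support,
\begin{equation}\label{eq:chord}
E_\mu'(t)\ge2\Big|\int\mu\Big|-\int|\mu|\qquad\text{for almost every }t>0.
\end{equation}
In particular $E'\ge(2\gamma-\Lambda)m$ for every signal, and the constant $2\gamma-\Lambda$ is optimal. Thus $E$ is non-decreasing for all signals if and only if $\gamma\ge1/\sqrt3$.
\end{theorem}
\begin{proof}
For a suitable multiple $\mathrm{d}e$ of the surface measure on the unit sphere of $V$, one has the Cauchy--Crofton formula
\begin{equation}\label{eq:crofton}
|A|=\int|\<e,A\>|\d e,\qquad A\in V.
\end{equation}
By \eqref{eq:1d}, it follows that $E_\mu=\int E_{\<e,\mu\>}\d e$. The right-hand side of \eqref{eq:chord} decomposes in the same way. We may thus assume that $V=\R$ and, up to a change of sign, that $\int\mu\ge0$.

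We use the rising sun construction of F.~Riesz. Let $\Gamma(\tau)=\int_{-\infty}^\tau\mu$, $\Gamma^*(\tau)=\max_{s\le\tau}\Gamma(s)$ and $U=\{\Gamma=\Gamma^*\}$. The function $\Gamma^*$ is absolutely continuous and non-decreasing. Its derivative vanishes outside $U$ and equals $\mu$ almost everywhere on $U$. Hence
\[
\int_U|\mu|=\int_U\mu=\max\Gamma\ge\int\mu.
\]
Let $\phi'(\tau)=1$ if $\Gamma(\tau)\ge\Gamma(\tau-t)$, and $\phi'(\tau)=-1$ otherwise. This potential is optimal by \eqref{eq:window}, and $\phi'=1$ on $U$. Therefore
\[
S(t,\phi)=\int\phi'\mu\ge\int_U|\mu|-\int_{\R\setminus U}|\mu|\ge2\int\mu-\int|\mu|,
\]
which proves \eqref{eq:chord}. For $\mu=L_\gamma(v)$ we have $|\int\mu|\ge\gamma m$ and $\int|\mu|=\Lambda m$.

Regarding optimality, the measure $\mu=\sum_{j=1}^{2n}((-1)^j,\gamma)\,\delta_j$ is a weak-* limit of lifted scalar signals of mass $m=2n$. By \eqref{eq:1d}, $E_\mu(1)=\Lambda m$ and $E_\mu(2)=2\gamma(m-1)+2\Lambda$. Hence $(E_\mu(2)-E_\mu(1))/m\to2\gamma-\Lambda$ as $n\to\infty$.
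\end{proof}

The critical cone has half-aperture $60^\circ$. Pauli's lift, with $45^\circ$, is well inside the monotone range, and its slope is at least $(2-\sqrt2)m$.

\subsection{Several traces}

We describe the idea before giving the proof. Suppose that one receiver records a periodic train of short bursts, and that the shift is exactly one period. The flux along this trace is then essentially constant, so it can be diverted to a second trace at the price of two short transversal links. This is profitable if the flux of the second trace points in other directions of $V$. After the diversion the first trace carries no flux at all, and any change of the shift creates a new cost there, even if the shift is reduced.

\begin{theorem}\label{thm:wells}
Let $d\ge2$, $\gamma>0$, and let $J\ge1$ be an integer. There exists a scalar signal $v\in C_c^\infty(\R^d)$, with $\rho$ the Lebesgue measure, such that all its traces have zero mean, $F<2\Lambda+1$, and $E$ has $J$ disjoint wells. The same can be achieved with two receivers only.
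\end{theorem}
\begin{proof}
\emph{The signal.} We set $K=\Lambda/\gamma$ and
\begin{equation}\label{eq:const}
G=\gamma(K+1),\quad H=\sqrt{1+G^2},\quad(b,c)=\frac{(1,G)}H,\quad w=\frac{1-c}2,\quad\kappa=\gamma K-b-\gamma c.
\end{equation}
Since $G>1$ we have $0<w<1/6$. Moreover $\kappa=\Lambda-\<(b,c),(1,\gamma)\>>0$, because the unit vector $(b,c)$ is not parallel to $(1,\gamma)$. Let $P$ be the $1$-periodic function equal to $K/w$ on $[0,w)$ and to $0$ on $[w,1)$, and let $R(t,\tau)=\int_{\tau-t}^\tau P$.

For a large integer $n$, take $T=2n^3$ and $\rho=\delta_0+\delta_{y_0}$ with $|y_0|=n^2$. The trace $f$ at $y=0$ has modulus $P$ on $[0,T)$, and its sign alternates on $2n$ equal subintervals of each burst $[i,i+w)$. The trace $g$ at $y=y_0$ takes alternately the values $1$ and $-1$ on consecutive intervals of length $n$ in $[0,T)$. Both traces have zero mean. From $1/w=2(1+c)H^2<4H^2$ and $2H<2G+1$ we obtain
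\[
F=\frac{Kw^{-1/2}+1}{K+1}<\frac{K(2G+1)+1}{K+1}=2\Lambda+1.
\]

Let $\mu=L_\gamma(v)$ and $0<t\le J+1$. For an admissible $\phi$, write $\xi=\phi(\cdot,0)$ and $\eta=\phi(\cdot,y_0)$. Then
\begin{equation}\label{eq:reduced}
\int\<\phi,\mu_t-\mu\>=\int_0^T\Big(\big\<\xi',(0,\gamma R(t,\cdot))\big\>+t\big\<\eta',(g,\gamma)\big\>\Big)\d\tau+O(n^2),
\end{equation}
where the implied constant does not depend on $n$, $t$ or $\phi$. To see this we use \eqref{eq:window}, in which $t\bar\mu$ is bounded and supported in $\{0\le\tau\le T+t\}$. On the first trace, the integral of $f$ over any interval is $O(1/n)$, so that $t\bar\mu=(O(1/n),\gamma R(t,\cdot))$ on $[t,T]$. On the second trace, $t\bar\mu=t(g,\gamma)$ on $[0,T]$, except within distance $t$ of the $2n^2+1$ jumps of $g$.

\emph{Upper bound at integer shifts.} Let $j\in\{1,\dots,J\}$, so that $R(j,\cdot)=jK$. Since $|\xi-\eta|\le n^2$, the integrals of $\xi'$ and $\eta'$ over $[0,T]$ differ by at most $2n^2$. We can thus replace $\xi'$ by $\eta'$ in \eqref{eq:reduced}. The integrand becomes $j\<\eta',(g,G)\>\le jH$, whence
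\begin{equation}\label{eq:upper}
E(j)/T\le jH+O(1/n).
\end{equation}

\emph{Lower bound at nearby shifts.} Let $I\subset[0,1)$ be an interval of length $w$, and $Z=I+\mathbb Z$. Define $\xi$ and $\eta$ by $\xi(0)=\eta(0)=0$ and
\[
\xi'=(0,1-2\cdot\mathbf 1_Z),\qquad\eta'=(bg,c).
\]
Both curves are $1$-Lipschitz. The periodic function $1-2\cdot\mathbf 1_Z$ has mean $c$, and the primitive of $g$ is bounded by $n$, so that $|\xi-\eta|\le n+2$. Set
\[
\phi(\tau,y)=(1-\theta(y))\xi(\tau)+\theta(y)\eta(\tau),\qquad\theta(y)=\min(1,|y|/n^2).
\]
Then $|\partial_\tau\phi|\le1$ and $|\nabla_y\phi|=O(1/n)$. Hence $\phi$ is admissible after division by $1+O(1/n)$, and \eqref{eq:reduced} gives
\begin{equation}\label{eq:lower}
E(t)/T\ge t(\gamma K+b+\gamma c)-2\gamma\int_IR(t,\tau)\d\tau-O(1/n).
\end{equation}
We will use that $\gamma K+b+\gamma c-2\gamma Kw=b+cG=H$.

Let $0<s\le w$. For $t=j+s$ we choose $I=[1-w,1)$, on which $R(t,\cdot)=jK$. For $t=j-s$ we choose $I=[0,w)$. On this interval $R(t,\tau)=jK-\frac Kw\min(s,w-\tau)$, whose integral is $jKw-Ks+Ks^2/(2w)$. Inserting these values in \eqref{eq:lower} and subtracting \eqref{eq:upper}, we find
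\begin{equation}\label{eq:well}
\begin{aligned}
\big(E(j+s)-E(j)\big)/T&\ge(\gamma K+b+\gamma c)s-O(1/n),\\
\big(E(j-s)-E(j)\big)/T&\ge\kappa s-\gamma Ks^2/w-O(1/n).
\end{aligned}
\end{equation}
For $s=\kappa w/(2\gamma K)$ and $n$ large, both right-hand sides are positive. The intervals $[j-s,j+s]$, $1\le j\le J$, are then disjoint wells.

\emph{Smoothing.} Fix such an $n$. Approximate $f$ and $g$ in $L^2$ by functions $\tilde f,\tilde g\in C^\infty_c(0,T)$ with zero mean. Let $\beta\ge0$ be a smooth function on $\R^{d-1}$ with unit integral, supported near the origin, and take $v(\tau,y)=\tilde f(\tau)\beta(y)+\tilde g(\tau)\beta(y-y_0)$. As the approximation is refined, $L_\gamma(v)$ converges weakly-* to $\mu$ and the form factor converges to the previous one, by positive homogeneity. The wells and the strict bound on $F$ are eventually preserved.
\end{proof}

\begin{remark}[Shape of the wells]
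The estimates \eqref{eq:well} hold for any $K\ge\Lambda/\gamma$, and $m=(K+1)T$. Taking $K$ large, then $s$ small and then $n$ large, the mean slope of $E$ on $[j-s,j]$ becomes smaller than $-(1-\eps)\gamma m$, for any given $\eps>0$. The slope of scalar transport is thus almost reversed. The wells are nevertheless shallow: \eqref{eq:linear} gives $E(t_1)\le(\Lambda/\gamma)E(t_2)$ for $t_1<t_2$, and for Pauli's lift the relative depth guaranteed by \eqref{eq:well} is below one percent.
\end{remark}

\subsection{General lifts}

The search for other lifts is suggested in the conclusions of \cite{TMM}. Since $\gamma$ is arbitrary in Theorem \ref{thm:wells}, none of them can be both injective and free of cycle skipping.

\begin{theorem}\label{thm:nolift}
Let $d\ge2$ and let $L:\R^k\to V$ be continuous, with $L(0)=0$. Exactly one of the following holds:
\begin{enumerate}
\item[(i)] the image of $L$ lies in a ray $\R_+A$, the map $L$ is not injective, and $E_{L(v)}(t)=t\int|L(v)|$ for all $v\in C_c^\infty(\R^d;\R^k)$;
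\item[(ii)] there exists $v\in C_c^\infty(\R^d;\R^k)$ such that $E_{L(v)}$ has a well.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that the image lies in $\R_+A$, with $|A|=1$. The potential $\tau A$ attains the upper bound $t\int|L(v)|$. On a line through the origin, $\<L,A\>$ is a continuous function with an interior minimum, so $L$ is not injective.

Otherwise, $L$ takes two non-zero values $A=L(a)$ and $B=L(a')$ on different rays. We claim that $E_\mu$ has a well for some compactly supported measure $\mu$ with values in the cone $\R_+A+\R_+B$. If $A$ and $B$ are independent, this cone is isometric to $\{(z,s)\in\R^2,\ s\ge\gamma|z|\}$ for some $\gamma>0$, and Theorem \ref{thm:wells} applies. If they have opposite directions, take $\mu=A(\delta_0-\delta_1+\delta_2)$ on the time axis. By \eqref{eq:1d}, the values of $E_\mu$ at $t=1,2,3$ are $3|A|$, $2|A|$, $3|A|$.

By weak-* approximation we may assume that $\mu$ is a finite sum $\sum_ic_iL(a_i)\delta_{x_i}$, with distinct points $x_i$, weights $c_i>0$ and $a_i\in\{a,a'\}$. Let $v^\eps$ be smooth, bounded independently of $\eps$, equal to $a_i$ on the ball of center $x_i$ and volume $\eps c_i$, and zero outside the concentric balls of volumes $\eps c_i+\eps^2$. Then $L(v^\eps)/\eps\to\mu$ weakly-*, so that $E_{L(v^\eps)}=\eps E_{L(v^\eps)/\eps}$ has a well for small $\eps$.
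\end{proof}

\section{Calibration of the lift}\label{sec:calib}

The bursts of Theorem \ref{thm:wells} occupy a fraction $w\approx1/(16\gamma^2)$ of the time when $\gamma$ is large. We show in this section that a concentration of this order is necessary. The dimensions $d$, $k$ and the measure $\rho$ are arbitrary, and $\mu=L_\gamma(v)$. We split potentials as $\phi=(\chi,\psi)\in\R^k\times\R$ and write
\[
(b,c)=(\partial_\tau\chi,\partial_\tau\psi),\qquad|b|^2+c^2\le1.
\]
The optimal potential is not explicit for $d\ge2$. Besides Proposition \ref{prop:slope}, the following inequality is all we need to estimate the slope.

\begin{proposition}\label{prop:key}
If $\phi$ is optimal for $E(t)$, with $t>0$, then
\begin{equation}\label{eq:key}
\int\Big(\frac12\,b\cdot\bar v+\gamma c\,\bar r\Big)\ge\gamma m.
\end{equation}
\end{proposition}
\begin{proof}
For $0\le\eps<1$ let $\phi^\eps=\big(\sqrt{1-\eps}\,\chi,\ (1-\eps)\psi+\eps\tau\big)$. By convexity of the squared norm,
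\[
|\nabla\phi^\eps|^2\le(1-\eps)|\nabla\chi|^2+(1-\eps)|\nabla\psi|^2+\eps\le1.
\]
By \eqref{eq:window}, the quantity $\sqrt{1-\eps}\int b\cdot\bar v+(1-\eps)\gamma\int c\,\bar r+\eps\gamma m$ is therefore maximal at $\eps=0$. Its derivative at this point is non-positive, which is \eqref{eq:key}.
\end{proof}

\subsection{The critical form factor}

For large $\gamma$, inequality \eqref{eq:key} says that $c$ is close to $1$ on average with respect to $\bar r$. The slope, however, is an average with respect to $r$. The form factor allows us to pass from one weight to the other, uniformly in $t$.

\begin{proposition}\label{prop:interp}
For $0<t\le T$ and every Borel function $\zeta:\R^d\to[0,1]$,
\[
\Big(\int\zeta r\Big)^3\le\frac92F^2m^2\int\zeta^2\bar r.
\]
\end{proposition}
\begin{proof}
Fix $y$, and cover $[0,T]$ by $N=\lceil T/t\rceil\le2T/t$ consecutive intervals of length $t$. On one of them, $I=[\tau_0,\tau_0+t]$, set $a(\tau)=\int_{\tau_0}^\tau\zeta r$. Then $a\le t\bar r$ on $I$, and
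\[
\frac23\Big(\int_I\zeta r\d\tau\Big)^{3/2}=\int_I\sqrt a\,\zeta r\d\tau\le\sqrt t\int_I\zeta\sqrt{\bar r}\,r\d\tau.
\]
We sum over the intervals, using the convexity of $s\mapsto s^{3/2}$ on the left and the Cauchy--Schwarz inequality on the right. After squaring, this gives
\[
\Big(\int\zeta r\d\tau\Big)^3\le\frac94Nt\int\zeta^2\bar r\d\tau\int r^2\d\tau\le\frac92\Big(\int\zeta^2\bar r\d\tau\Big)\Big(T\int r^2\d\tau\Big).
\]
It remains to take cube roots and to integrate in $y$, by H\"older's inequality with exponents $3$ and $3/2$.
\end{proof}

\begin{theorem}\label{thm:threshold}
If $F\le\frac23(\gamma-1)$, then $E$ is strictly increasing on $[0,\infty)$, and $S(t,\phi)>0$ for all $t\in(0,T]$ and all optimal $\phi$. Consequently, for $d\ge2$, the infimum $F^*(\gamma)$ of the form factors of the signals for which $E$ is not strictly increasing satisfies
\begin{equation}\label{eq:Fstar}
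\frac23(\gamma-1)\le F^*(\gamma)<2\sqrt{1+\gamma^2}+1.
\end{equation}
\end{theorem}
\begin{proof}
Set $u=1/\gamma$. Since $F\ge1$, the hypothesis implies $u\le2/5$.

Consider first $0<t\le T$. Write $c=1-2z^2$ with $0\le z\le1$, so that $|b|\le2z\sqrt{1-z^2}$. As $|\bar v|\le\bar r$ and $\int\bar r=m$, inequality \eqref{eq:key} gives $2\gamma\int z^2\bar r\le\int z\bar r$, that is
\[
\int\Big(z-\frac u4\Big)^2\bar r\le\frac{u^2m}{16}.
\]
Proposition \ref{prop:interp}, applied to $\zeta=(z-u/4)_+$, then yields
\[
\frac2m\int zr\le\frac u2+\Big(\frac32Fu\Big)^{2/3}\le\frac u2+(1-u)^{2/3}\le1-\frac u6-\frac{u^2}9.
\]
On the other hand, by Proposition \ref{prop:slope},
\[
S(t,\phi)=\int(b\cdot v+\gamma cr)\ge\gamma m-2\int z\big(\sqrt{1-z^2}+\gamma z\big)r\ge\gamma m-2\Lambda\int zr.
\]
Since $\gamma/\Lambda\ge1-u^2/2$, we conclude that
\[
\frac{S(t,\phi)}{\Lambda m}\ge\frac u6+\frac{u^2}9-\frac{u^2}2=\frac{u(3-7u)}{18}>0.
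\]
The Lipschitz function $E$ is thus strictly increasing on $[0,T]$.

Let now $t\ge T$ and $s>0$. We cut an optimal potential $\phi$ for $E(t)$ along $\{\tau=T\}$ and insert a slab of width $s$. With $h(\tau)=\min(s,(\tau-T)_+)$ and $0<\eps<1$, define
\[
\tilde\phi(\tau,y)=\sqrt{1-\eps^2}\,\phi(\tau-h(\tau),y)+(0,\eps h(\tau)).
\]
The gradient of the first term has norm at most $\sqrt{1-\eps^2}$. The second term is locally constant outside the slab, and inside the slab the first one does not depend on $\tau$. Hence $\tilde\phi$ is admissible. As $h=0$ on the support of $\mu$ and $h=s$ on that of $\mu_{t+s}$, we get
\[
E(t+s)\ge\sqrt{1-\eps^2}\,E(t)+\eps s\gamma m,
\]
which exceeds $E(t)$ for small $\eps$. The upper bound in \eqref{eq:Fstar} is Theorem \ref{thm:wells}.
\end{proof}

The theorem provides a rule which can be evaluated on the observed data alone: the weight $\gamma=1+\frac32F$ excludes cycle skipping. For large $F$, no rule based on $F$ can save more than a factor $3+o(1)$ on this value.

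\subsection{Pauli's lift}

Theorem \ref{thm:threshold} is empty for $\gamma=1$. This case can be reached by using both expressions of the slope in Proposition \ref{prop:slope}.

\begin{theorem}\label{thm:pauli}
For every signal, every $t>0$ and every optimal $\phi$,
\[
S(t,\phi)\ge m\left(3\gamma-F\sqrt{\Big(4\gamma^2+\frac75\Big)\Big(1+\frac tT\Big)}\right).
\]
In particular, for Pauli's lift and $F^2<5/3$, the misfit is strictly increasing for $0\le t\le\big(\frac5{3F^2}-1\big)T$.
\end{theorem}
\begin{proof}
Let $\tilde v=(v+v_t)/2$ and $\tilde r=(r+r_t)/2$, so that $S(t,\phi)=\int(b\cdot\tilde v+\gamma c\tilde r)$. Subtracting this from three times \eqref{eq:key} gives
\begin{equation}\label{eq:Q}
3\gamma m-S(t,\phi)\le\int\<(b,c),Q\>\le\int|Q|,\qquad Q\coloneqq\Big(\frac32\bar v-\tilde v,\ \gamma(3\bar r-\tilde r)\Big).
\end{equation}
The map $f\mapsto\beta\bar f-\tilde f$ is a Fourier multiplier in time. Its symbol at frequency $\omega$ has modulus $|M_\beta(\omega t/2)|$, where $M_\beta(z)=\beta\frac{\sin z}z-\cos z$. We check below that
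\begin{equation}\label{eq:mult}
M_3^2\le4,\qquad M_{3/2}^2\le7/5.
\end{equation}
Each trace of $Q$ is supported in $[0,T+t]$. The Cauchy--Schwarz inequality and Plancherel's identity therefore give
\[
\int|Q|\d\tau\le\Big((T+t)\Big(\frac75+4\gamma^2\Big)\int r^2\d\tau\Big)^{1/2}.
\]
The estimate follows by integrating in $y$ and using \eqref{eq:Q}. For $\gamma=1$, its right-hand side is positive exactly when $F^2(1+t/T)<5/3$.

We turn to \eqref{eq:mult}. The function $M_\beta$ is even, $M_\beta(0)=\beta-1$ and $\limsup_{z\to\infty}|M_\beta(z)|=1$, so it is enough to consider its critical points $z>0$. These are the zeros of $h_\beta(z)=\beta z\cos z+(z^2-\beta)\sin z$. At such a point $(\cos z,\sin z)$ is parallel to $(\beta-z^2,\beta z)$, whence
\[
M_\beta(z)^2=\frac{(z^2+\beta^2-\beta)^2}{(z^2-\beta)^2+\beta^2z^2}.
\]
For $\beta=3$ this equals $4-3z^4/(z^4+3z^2+9)\le4$. For $\beta=3/2$ the desired bound is equivalent to $32z^4-204z^2+207\ge0$, which holds for $z^2\ge11/2$, and in particular for $z\ge3\pi/4$. Finally, $h_{3/2}'(z)=z\sin z\,(\frac12+z\cot z)$ changes sign only once in $(0,\pi)$, from positive to negative. Since $h_{3/2}(0)=0$ and $h_{3/2}(3\pi/4)>0$, there is no critical point in $(0,3\pi/4]$.
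\end{proof}

\begin{example}[Time-harmonic gathers]
Let $v(\tau,y)=\operatorname{Re}\big(a(y)e^{i\omega(y)\tau}\big)$ on $[0,T]$, with $a(y)\in\mathbb C^k$ and a whole number of periods in each trace. Amplitude, phase, polarization and frequency may all vary from one receiver to the next. A scalar sinusoid has form factor $\pi/\sqrt8$. By \eqref{eq:crofton} and Minkowski's integral inequality, $F\le\pi/\sqrt8$ for every polarization. Since $\pi^2<10$, the misfit obtained with Pauli's lift is strictly increasing on $[0,T/3]$, however high the frequencies are. By contrast, Theorem \ref{thm:wells} gives spurious minima for the same lift with $F<3.83$.
\end{example}

\subsection{Unbalanced case}

On a convex body $\Omega$, the misfits of \cite{TMM} are given by
\begin{align*}
\Tc^\lambda_{1,1}(\mu,\nu)&=\max_\phi\left\{\int\<\phi,\nu-\mu\>,\ |\nabla\phi|\le1,\ |\phi|\le\lambda\right\},\\
\Tc^\lambda_{1,2}(\mu,\nu)&=\max_\phi\left\{\int\<\phi,\nu-\mu\>-\frac1{2\lambda}\int_\Omega|\phi|^2\d x,\ |\nabla\phi|\le1\right\},
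\end{align*}
where $\phi:\Omega\to V$, see Sections 3.2 and 3.3 there. Our conclusions carry over when $\lambda$ is large. In particular, the spurious minima found above cannot be removed by increasing $\lambda$.

\begin{proposition}
Let $0<t_0<t_1$, and assume that $\Omega$ contains the supports of $\mu_t$ for $0\le t\le t_1$. For these shifts,
\[
\Tc^\lambda_{1,1}(\mu,\mu_t)=E(t)\ \text{ if }\lambda\ge\diam\Omega,\qquad
0\le E(t)-\Tc^\lambda_{1,2}(\mu,\mu_t)\le\frac{|\Omega|(\diam\Omega)^2}{2\lambda}.
\]
Each well of $E$ in $(0,t_1]$ is thus a well of both misfits for large $\lambda$. If instead $S(t,\phi)>0$ for all $t\in[t_0,t_1]$ and all optimal $\phi$, then both misfits are strictly increasing on $[t_0,t_1]$ for large $\lambda$.
\end{proposition}
\begin{proof}
Both misfits are at most $E(t)$. As $\mu$ and $\mu_t$ have equal mass, an optimal potential for $E(t)$ can be chosen to vanish at a point of $\Omega$. It is then bounded by $\diam\Omega$ on $\Omega$, which gives the two estimates.

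Only the monotonicity of $t\mapsto\Tc^\lambda_{1,2}(\mu,\mu_t)$ remains to be shown. This function is Lipschitz. Where it is differentiable, its derivative is $\int\<\partial_\tau\phi,\mu_t\>$ for any of its maximizers $\phi$, as in Proposition \ref{prop:slope}. If the claim fails, there are $\lambda_n\to\infty$, shifts $s_n\to t\in[t_0,t_1]$ and maximizers $\phi^n$, which we extend to $\R^d$, such that $\int\<\partial_\tau\phi^n,\mu_{s_n}\>\le0$. Up to additive constants and a subsequence, $\phi^n\to\phi$ locally uniformly. The limit is optimal for $E(t)$, because $\int\<\phi^n,\mu_{s_n}-\mu\>\ge E(s_n)-O(1/\lambda_n)$. Moreover $\partial_\tau\phi^n\to\partial_\tau\phi$ weakly-* in $L^\infty$ and $\mu_{s_n}\to\mu_t$ in $L^1$. We obtain $S(t,\phi)\le0$, a contradiction.
\end{proof}

\subsection{Other norms}

Since the lift cannot exclude cycle skipping for all signals, one may act on the norm. For $1\le q\le\infty$, let $E^{(q)}$ be defined as $E$, with the constraint that the $\ell^q$ norm of the pair $(|\nabla\chi|,|\nabla\psi|)$ be at most $1$ almost everywhere. Thus $E^{(2)}=E$.

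\begin{proposition}\label{prop:norms}
Let $d\ge2$ and $\gamma\ge1$. Then $E^{(q)}$ is non-decreasing for all signals if and only if $q\in\{1,\infty\}$. Moreover $E^{(1)}(t)=\gamma mt$.
\end{proposition}
\begin{proof}
For $q=1$, the integrand in \eqref{eq:window} is at most $(|b|+\gamma|c|)\bar r\le\gamma\bar r$, with equality for $\phi=(0,\tau)$. For $q=\infty$ the problem decouples into $E^{(\infty)}(t)=E_v(t)+\gamma mt$, and $E_v$ is Lipschitz with constant $m\le\gamma m$.

For $1<q<\infty$, let $p$ be the conjugate exponent. In \eqref{eq:const}, take instead $H=(1+G^p)^{1/p}$ and $(b,c)=(1,G^{p-1})/H^{p-1}$, with $K$ so large that $\gamma K>1+\gamma$ and $c>2/3$. Then $(b,c)$ is a unit vector of $\ell^q$, and we still have $b+cG=H$, $0<w<1/6$ and $\kappa>0$. The potentials satisfying the new constraint are $\sqrt2$-Lipschitz, and $\<\eta',(g,G)\>\le H$ by H\"older's inequality. The derivation of \eqref{eq:well} is otherwise unchanged and produces a well.
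\end{proof}

On Pauli matrices, the choice $q=1$ corresponds to measuring mass with the nuclear norm, as Ning and Georgiou \cite{NG} do for matrix valued measures on an interval.

\begin{remark}[Operator norm]
Replacing the Frobenius norm of $\nabla\phi$ by its operator norm, a variant discussed in \cite[Section 4.2]{TMM}, changes none of our theorems. Indeed, \eqref{eq:upper} only uses that $\phi$ is $1$-Lipschitz, and the potential used for \eqref{eq:lower} is $1$-Lipschitz. The competitors $\phi^\eps$ and $\tilde\phi$ of this section are $1$-Lipschitz whenever $\phi$ is.
\end{remark}

\section{Conclusions}

Positivity in the sense of a cone is a good substitute for scalar positivity on one trace, but not on a gather. Once flux can be exchanged between receivers, the Euclidean norm creates spurious minima for every cone other than a ray. For the lifts \eqref{eq:lift}, this requires a form factor at least of the order of $\gamma$, and this order is attained. One can therefore either choose $\gamma$ from the data, following Theorem \ref{thm:threshold}, or keep Pauli's lift and use the norm $q=1$ of Proposition \ref{prop:norms}.

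We have not determined the asymptotic constant in \eqref{eq:Fstar}, which lies between $2/3$ and $2$, nor the exact threshold for Pauli's lift. Our results concern time shifts and, in the unbalanced case, large values of $\lambda$. They do not describe the full landscape of FWI as a function of the velocity model, and the effect of the two remedies on actual inversions remains to be tested.

\begin{thebibliography}{9}

\bibitem{ciosmak} K.~J. Ciosmak. Matrix H\"older's inequality and divergence formulation of optimal transport of vector measures. \emph{SIAM J. Math. Anal.}, 53, 2021.

\bibitem{EFY} B. Engquist, B.~D. Froese, and Y. Yang. Optimal transport for seismic full waveform inversion. \emph{Commun. Math. Sci.}, 14, 2016.

\bibitem{EY} B. Engquist and Y. Yang. Optimal transport based seismic inversion: beyond cycle skipping. \emph{Comm. Pure Appl. Math.}, 75, 2022. arXiv:2002.00031.

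\bibitem{MMST} A. Marchese, A. Massaccesi, S. Stuvard, and R. Tione. A multi-material transport problem with arbitrary marginals. \emph{Calc. Var. Partial Differential Equations}, 60, 2021. arXiv:1807.10969.

\bibitem{review} L. M\'etivier, R. Brossier, F. Kpadonou, J. Messud, and A. Pladys. A review of the use of optimal transport distances for high resolution seismic imaging based on the full waveform. \emph{MathematicS In Action}, 11:3--42, 2022.

\bibitem{KR} L. M\'etivier, R. Brossier, Q. M\'erigot, E. Oudet, and J. Virieux. Measuring the misfit between seismograms using an optimal transport distance: application to full waveform inversion. \emph{Geophys. J. Int.}, 205, 2016.

\bibitem{NG} L. Ning and T.~T. Georgiou. Metrics for matrix-valued measures via test functions. arXiv:1409.4097, 2014.

\bibitem{TMM} G. Todeschi, L. M\'etivier, and J.-M. Mirebeau. Unbalanced L1 optimal transport for vector valued measures and application to Full Waveform Inversion. \emph{J. Comput. Phys.}, 2025. arXiv:2403.02764.

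\end{thebibliography}

\end{document}
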